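# The State Cost of Error Recovery in Generic Parsing Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic oracles tell a parser how to continue after it has made mistakes. Teichmann and Venant (2021) derive them generically, from shortest paths in a tropical automaton. We ask how many states this takes, even if the automaton is designed for one gold tree and only has to give approximately good advice.

Consider parsing $n$ words by left to right bracketing, with a gold tree of $k$ non-unary brackets. For $4m/k\le\delta<1$, we show that keeping the loss (1 minus F-score) at most $\delta$ after $m$ mistakes takes $(\Theta(1)/\delta)^m$ states in the worst case, up to a factor polynomial in $n$. For fixed $\delta$, polynomial size suffices in the worst case exactly when $m=O(\log n)$. With more mistakes, any oracle of polynomial size can be forced down to an F-score of $O(\log^3 n/n)$ while 0.99 is still attainable.

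The lower bounds are unconditional and use deep gold trees. They extend to a span-based system and to three projective dependency systems.

## 1 Introduction

Many parsers build their output one action at a time. A parser trained only on gold action sequences never sees the situations that its own errors create. Imitation learning addresses this by letting the parser err during training and asking a *dynamic oracle* for the best next action (Ross et al., 2011; Goldberg and Nivre, 2012).

Most oracles are designed for one transition system and one loss. Teichmann and Venant (2021), henceforth TV, propose a general recipe. They compose an automaton for the admissible action sequences, a transducer standing in for the loss, and an automaton for the gold annotation. An oracle call is then a shortest path query. Its cost is polynomial in the number of states, so the reach of the method depends on how few states will do.

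The transducer need not compute the loss, only lead to the right decisions. Showing that the loss is hard to compute would therefore not settle the question.

### 1.1 The Problem with Few States

Consider the gold bracketing

$$(a_4\,(a_3\,(a_2\,(a_1\,b_1)\,b_2)\,b_3)\,b_4)$$

and two parsers that have each forgotten one opening bracket:

| Output so far | Best completion |
|---|---|
| $(a_4\,(a_3\,a_2\,(a_1$ | $b_1)\,b_2\,b_3)\,b_4)$ |
| $(a_4\,a_3\,(a_2\,(a_1$ | $b_1)\,b_2)\,b_3\,b_4)$ |

Both have read the same words and have three open brackets, but they need different completions. In a longer sentence, giving one parser the completion meant for the other spoils every bracket between the two omissions.

A nondeterministic weighted automaton can distinguish very many histories, since it carries a whole vector of forward weights. We will see, however, that it can recommend only one completion per state. Its size is thus governed by the number of completions needed to serve all patterns of mistakes.

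### 1.2 Contribution

We determine the trade-off between states, mistakes and loss for left to right bracketing, the running example of TV. For gold trees with $n$ words and $k$ non-unary brackets, and for $4m/k\le\delta<1$, the worst-case number of states needed to keep the loss at most $\delta$ after $m$ mistakes lies between

$$\left(\frac{1}{44\,\delta}\right)^m\qquad\text{and}\qquad n^{O(1)}\left(\frac{33}{\delta}\right)^m .$$

A second lower bound covers losses close to 1. Retaining any fixed positive F-score already takes $2^{\Omega(m)}$ states. The lower bounds hold for arbitrary real weights, so no choice of surrogate loss avoids them.

This corrects one claim of TV. They assert that an edit distance transducer meets their requirements for bracket parsing, which would give an exact oracle with $O(n^3)$ states. We show that $2^{n/2-2}$ states can be necessary. Their general soundness argument is unaffected, but its hypothesis fails in this application.

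TV also anticipate very large automata for non-projective parsing, while regarding projective systems as within reach. We show that exponential size is already needed for the arc-standard, arc-eager and arc-hybrid systems. The same is true for the system of Cross and Huang (2016), whose hand-made oracle runs in amortized constant time.

## 2 Formal background

We first isolate the class of oracles under study, and then say what it means to recover from mistakes.

**General Notation** We write $[i,j]$ for the integers from $i$ to $j$, and denote concatenation by juxtaposition. Logarithms are binary and $e$ is Euler's number. We use the bound $\binom{a}{b}\le(ea/b)^b$ throughout.

### 2.1 Generic Oracles

An instance has a finite set $O$ of actions, a finite set $\tau\subseteq O^*$ of admissible sequences, and a loss for each of these. No admissible sequence is a proper prefix of another; if necessary we add a stop action. When $\alpha\gamma\in\tau$, we call $\alpha$ a *prefix* and $\gamma$ a *completion* of $\alpha$.

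A tropical automaton $A$ assigns to a sequence $\beta$ the least weight $A(\beta)$ of an accepting path reading $\beta$, or $+\infty$ if there is none. We allow nondeterminism, real weights and $\epsilon$-transitions without negative $\epsilon$-cycles. We always require $A(\beta)=+\infty$ for $\beta\notin\tau$.

**Definition 1 (Generic Oracle).** Given a prefix $\alpha$ with a completion of finite weight, the *generic oracle* of $A$ returns an action $o$ minimizing $\min_\gamma A(\alpha o\gamma)$. Ties are broken by a fixed order on $O$. The *roll-out* from $\alpha$ is the completion obtained by following the oracle to the end.

The roll-out is thus the lexicographically first completion of minimum weight. Both oracles of TV fit this definition, with $A$ the input side of their composed transducer. We allow any $A$, whether or not it arises by composition.

An exact dynamic oracle always rolls out to a completion of minimum loss. For an inexact one, the excess loss of the roll-out is the sum of the regrets of its individual answers.

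### 2.2 Parsing with Brackets

The actions are the words of the sentence, an opening bracket $X($ for each label $X$, and the closing bracket. A sequence is admissible if it is a well-formed bracketing of the $n$ input words with a single root, no empty bracket, and depth at most $2n$. Our lower bounds remain valid if $\tau$ is restricted in any way that keeps all trees without unary brackets. This covers both versions of the constraints discussed by TV.

A bracket $(X,i,j)$ has label $X$ and covers words $i+1,\dots,j$. The gold tree has $k$ brackets, each with at least two children, so $k<n$. If a predicted tree $y$ has $|y|$ brackets and contains $c(y)$ of the gold ones, we put

$$F(y)=\frac{2c(y)}{|y|+k},\qquad \mathrm{err}(y)=|y|+k-2c(y).$$

The loss is $1-F(y)$. The quantity $\mathrm{err}(y)$ counts missing and spurious brackets.

**Definition 2 (Robustness).** Let $m\ge1$ be an integer. A prefix has *at most $m$ mistakes* if one of its completions yields a tree with $\mathrm{err}\le m$. An automaton is *$(m,\delta)$-robust* if its roll-out from every such prefix exists and has loss at most $\delta$.

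Both prefixes in our example have one mistake. Note that

$$1-F(y)=\frac{\mathrm{err}(y)}{|y|+k}\le\frac{\mathrm{err}(y)}{k}.$$

An exact oracle is therefore $(m,m/k)$-robust. The same inequality shows that our lower bounds also apply to keeping the additive loss $\mathrm{err}$ at most $\delta k$.

## 3 Lower Bounds

We reduce robustness to a covering problem that does not mention automata, and then bound that problem from below.

### 3.1 One Completion per State

**Lemma 1.** *An automaton with $M$ states has at most $M$ distinct roll-outs.*

*Proof.* Let $\mathsf{Pre}_\alpha(q)$ be the least weight of a path reading $\alpha$ from the start state to $q$. Let $A_q$ be $A$ started in $q$. Then

$$A(\alpha\gamma)=\min_q\big(\mathsf{Pre}_\alpha(q)+A_q(\gamma)\big).$$

Let $\gamma^*$ be the roll-out from $\alpha$, and let $q$ attain this minimum for $\gamma^*$. Whenever $A_q(\gamma)\le A_q(\gamma^*)$, we have

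$$A(\alpha\gamma)\le \mathsf{Pre}_\alpha(q)+A_q(\gamma)\le A(\alpha\gamma^*).$$

Both inequalities are equalities, because $\gamma^*$ has minimum weight. So $\gamma^*$ minimizes $A_q$. Every other minimizer of $A_q$ is a minimum weight completion of $\alpha$, and hence comes lexicographically later. Thus $q$ alone determines $\gamma^*$. □

Our hard instance extends the example. The tree $g_k$ has the $n=2k$ words $a_k\cdots a_1b_1\cdots b_k$ and uses a single label. Its $i$-th bracket runs from $a_i$ to $b_i$.

For $D\subseteq[2,k-1]$, let $\alpha_D$ be the gold sequence up to and including $a_1$, with the opening brackets numbered in $D$ dropped. Closing every surviving bracket correctly shows that $\alpha_D$ has at most $|D|$ mistakes.

**Proposition 1.** *For $k\ge2$, an exact generic oracle for $g_k$ has at least $2^{k-2}$ states, whether the loss is $1-F$ or $\mathrm{err}$.*

*Proof.* No completion of $\alpha_D$ recovers a dropped bracket. Under either loss, the unique best completion therefore recovers all survivors and adds nothing. It has a closing bracket after $b_i$ exactly when $i\notin D$. These completions are all distinct, and Lemma 1 applies. □

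For approximate oracles we need to know how well one completion can serve many prefixes. A survivor $i\notin D$ occupies position $i-|D\cap[1,i]|$ on the stack of open brackets, counted from the top. We record these positions in the set

$$G_D=\{(i,\;i-|D\cap[1,i]|) : i\in[1,k]\setminus D\}.$$

**Definition 3 (Guess).** A *guess* is a finite set $R\subseteq\mathbb Z^2$ that has, for every $u\ge1$, at most $2u$ points in any product of two intervals of $u$ integers. Its *agreement* with $D$ is

$$\mathrm{ag}(R,D)=\frac{2|R\cap G_D|}{|R|+k}.$$

**Lemma 2.** *Every sequence $\gamma$ that completes some $\alpha_D$ determines a guess $R_\gamma$ such that, for every $\alpha_D$ it completes, the resulting F-score is at most $\mathrm{ag}(R_\gamma,D)$.*

*Proof.* Put $(i,d)$ in $R_\gamma$ if $b_i$ is the last word before the $d$-th unmatched closing bracket of $\gamma$. Each $d$ occurs at most once, so this is a guess. The tree of $\alpha_D\gamma$ has at least $|R_\gamma|$ brackets, and contains exactly $|R_\gamma\cap G_D|$ gold brackets. □

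In our example, the first completion gives the guess $\{(1,1),(3,2),(4,3)\}$, which is $G_{\{2\}}$.

### 3.2 Mistakes That Are Hard to Guess

We give two distributions on $D$. The first spreads the mistakes evenly and rules out small losses.

**Lemma 3.** *Let $k\ge4m$ and $0<\delta<1$. There is a random $D\subseteq[2,k-1]$ with $|D|=m$ such that every guess $R$ satisfies*

$$\Pr[\mathrm{ag}(R,D)\ge1-\delta]\le(44\delta)^m.$$

*Proof.* Let $B=\lfloor(k-2)/m\rfloor$, so that $B\ge(k-m-1)/m\ge k/(2m)$. Take $m$ disjoint intervals of $B$ integers in $[2,k-1]$. Choose $\omega_t$ uniformly and independently from the $t$-th interval, and let $D=\{\omega_1,\dots,\omega_m\}$.

Compare two outcomes $D$ and $D'$. The sets $G_D$ and $G_{D'}$ coincide, except at indices lying between $\omega_t$ and $\omega'_t$, inclusive, for some $t$. There each has $|\omega_t-\omega'_t|$ points, none of which belongs to the other. Hence

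$$|G_D\,\triangle\,G_{D'}|=2\|\omega-\omega'\|_1. \tag{1}$$

The claim is trivial for $\delta>1/2$, so let $\delta\le1/2$. Suppose that $\mathrm{ag}(R,D)\ge1-\delta$. Since $|R\cap G_D|\le k$, we have $|R|+k\le4k$. Therefore

$$|R\,\triangle\,G_D|=|R|+k-m-2|R\cap G_D|\le\delta(|R|+k)-m\le\Delta,$$

where $\Delta=4\delta k-m$.

If any outcome has such agreement with $R$, then $\Delta\ge0$. By (1) and the triangle inequality, all other such outcomes lie within $\ell_1$ distance $\Delta$ of it. Their number is at most

$$2^m\binom{\lfloor\Delta\rfloor+m}{m}\le\left(\frac{8e\delta k}{m}\right)^m.$$

Dividing by $B^m$ gives at most $(16e\delta)^m\le(44\delta)^m$. □

Evenly spread mistakes still let a guess match a constant fraction of the brackets. To prevent this, we let the rate of mistakes fluctuate on many scales at once. This adapts the walks with random drift of Häggström and Mossel (1998). The passage from unpredictability to an exponential tail follows an idea of Benjamini et al. (1998), which we carry out with the moment expansion of Khas'minskii (1959).

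**Lemma 4.** *Let $k\ge4m$ and $0<\rho<1$. There is a random $D\subseteq[2,k-1]$ with $|D|\le m$ such that every guess $R$ satisfies*

$$\Pr[\mathrm{ag}(R,D)\ge\rho]\le 4\cdot2^{-\rho m/(320\log^2(512/\rho))}.$$

*Proof.* Put $L=\lceil2\log(256/\rho)\rceil\ge16$, $W=2^L$ and $B=\lceil k/m\rceil$. Note that $4\le B\le5k/(4m)$.

*The distribution.* For each level $\ell\in[0,L-1]$, cut the positive integers into consecutive cells of length $2^\ell$. Give every cell an independent value, uniform between 0 and 1. Let $v_t$ be the average value of the $L$ cells containing $t$, and set

$$J_0=0,\qquad J_t=\lfloor v_1+\dots+v_t\rfloor.$$

The increments of $J$ are 0 or 1. Define

$$D=\{tB : t\ge1,\ tB<k,\ J_t>J_{t-1}\}.$$

Then $|D|<m$. For $t\ge0$, a survivor $i$ in the block $K_t=[tB+1,(t+1)B]$ has stack position $i-J_t$. So the variables

$$Y_t=\tfrac1B\,\big|\{i\in K_t:(i,i-J_t)\in R\}\big|$$

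lie between 0 and 1 and satisfy

$$|R\cap G_D|\le B\Big(1+\sum_{t=1}^mY_t\Big). \tag{2}$$

*First moment.* Let $\mathcal F_t$ be generated by the values of the cells that start at or before $t$. It determines $J_0,\dots,J_t$ and $Y_0,\dots,Y_t$. We claim that for all $t\ge0$,

$$\sum_{w=1}^{W}\mathbb E[Y_{t+w}\mid\mathcal F_t]\le8L^2. \tag{3}$$

Fix a level $\ell$, and let $w$ range over $I_\ell=[2^{\ell+1}-1,\,2^{\ell+2}-2]$. The interval $[t+1,t+w]$ contains a whole cell of level $\ell$. Given the values of all other cells, $v_1+\dots+v_{t+w}$ is uniform on a real interval of length $2^\ell/L$. Hence, given $\mathcal F_t$, the variable $J_{t+w}$ takes any one value with probability at most $L2^{-\ell}$.

Consider the points $(i,d)=(i,i-J_{t+w})$ that can occur with $w\in I_\ell$ and $i\in K_{t+w}$. They satisfy $i-w\le d+J_t\le i$. So both $i$ and $d+J_t$ lie in $[tB+1,(t+2^{\ell+2})B]$.

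By Definition 3, at most $2^{\ell+3}B$ of these points belong to $R$. Each determines its $w$, and occurs with conditional probability at most $L2^{-\ell}$. The terms with $w\in I_\ell$ therefore contribute at most $8L$. The $L$ intervals $I_\ell$ cover $[1,W]$, which proves (3).

*Exponential moment.* We apply (3) repeatedly, each time to the last index and conditionally on the preceding one. For every $r\ge0$ this gives

$$\mathbb E\Big[\sum_{t<t_1<\dots<t_r\le t+W}Y_{t_1}\cdots Y_{t_r}\ \Big|\ \mathcal F_t\Big]\le(8L^2)^r.$$

Let $\lambda=1/(16L^2)$. Since $2^x\le1+x$ for $0\le x\le1$,

$$\mathbb E\big[2^{\lambda(Y_{t+1}+\dots+Y_{t+W})}\mid\mathcal F_t\big]\le\mathbb E\Big[\prod_{w=1}^W(1+\lambda Y_{t+w})\ \Big|\ \mathcal F_t\Big]\le\sum_{r\ge0}2^{-r}=2.$$

Applying this to $\lceil m/W\rceil$ consecutive windows yields

$$\mathbb E\big[2^{\lambda(Y_1+\dots+Y_m)}\big]\le2^{m/W+1}.$$

*Tail.* If $\mathrm{ag}(R,D)\ge\rho$, then $|R\cap G_D|\ge\rho k/2$. By (2), this implies $Y_1+\dots+Y_m\ge2\rho m/5-1$. Markov's inequality bounds the probability of this event by

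$$4\cdot2^{\,m/W-\rho m/(40L^2)}.$$

Our choice of $L$ gives $2^{L/2}\ge256/\rho$ and $2^{L/2}\ge L^2$, so $1/W\le\rho/(80L^2)$. The probability is thus at most $4\cdot2^{-\rho m/(80L^2)}$. The lemma follows from $L\le2\log(512/\rho)$. □

We combine the two bounds. With $\rho=1-\delta$, let

$$\eta(m,\delta)=\min\Big\{(44\delta)^m,\ \ 4\cdot2^{-\rho m/(320\log^2(512/\rho))}\Big\}.$$

**Theorem 1.** *Let $k\ge4m$ and $0<\delta<1$. There is a distribution on prefixes for $g_k$ with at most $m$ mistakes such that, for every automaton with $M$ states, the roll-out has loss at most $\delta$ with probability at most $M\eta(m,\delta)$. In particular, an $(m,\delta)$-robust automaton for $g_k$ has at least $1/\eta(m,\delta)$ states.*

*Proof.* Draw $D$ according to whichever of Lemmas 3 and 4 gives the smaller bound. By Lemma 2, a fixed sequence completes $\alpha_D$ with loss at most $\delta$ with probability at most $\eta(m,\delta)$. Take a union bound over the at most $M$ sequences of Lemma 1. □

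Breaking ties uniformly at random does not help. It amounts to drawing, independently of $D$, a fresh order on $O$ for each step of the roll-out. Once these orders are fixed, the proof of Lemma 1 applies to the lexicographic order they induce.

### 3.3 Other Systems and Other Trees

The argument mainly uses the fact that actions address the stack by position. It carries over to other systems, and with enough labels it does not need center embedding.

**Theorem 2.** *Let $k\ge4m$ and $0<\delta<1$.*

1. *In the span-based system of Cross and Huang (2016), an $(m,\delta)$-robust automaton for $g_k$ has at least $1/\eta(m,\delta)$ states.*
2. *Consider the arc-standard, arc-eager or arc-hybrid system (Goldberg and Nivre, 2013; Goldberg et al., 2014). Let $\mathrm{err}$ be the number of words with a wrong head, and let the loss be their fraction. For some projective tree on $2k$ words, a $(2m,\delta)$-robust automaton has at least $1/(2\eta(m,\delta))$ states.*
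3. *Consider bracketing with $\nu$ labels, and suppose $\delta'=\delta+6/\sqrt\nu<1$. For some left-branching binary tree with $k$ brackets, an $(m,\delta)$-robust automaton has at least $1/\eta(m,\delta')$ states.*

*Proof.* In each case we supply prefixes $\alpha_D$ and a replacement for Lemma 2. The union bound of Theorem 1 then finishes the proof.

(1) This system keeps a stack of spans. It either shifts a word or combines the top two spans, and then may label the top span.

The prefix $\alpha_D$ shifts $a_k,\dots,a_1$, combines immediately after each $a_i$ with $i\in D$, and assigns no labels. The stack spans now start at the survivors, in the positions given by $G_D$. All surviving gold brackets can be recovered: for each $i\notin D$ in turn, shift up to $b_i$, combine back to $a_i$, and label.

Put $(i,d)$ in $R_\gamma$ if $\gamma$ labels a span running from the start of the $d$-th initial stack span to $b_i$. These spans are nested, so their values of $i+d$ are distinct. On a square of side $u$, the sum $i+d$ takes $2u-1$ values, so $R_\gamma$ is a guess. As before, $F\le\mathrm{ag}(R_\gamma,D)$.

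(2) We keep the same words. In the gold tree, $b_i$ is the head of $a_i$, $a_{i+1}$ is the head of $b_i$, and $b_k$ is attached to the root. The prefix $\alpha_D$ shifts the $a$'s, and uses a left-arc to attach $a_i$ to $a_{i-1}$ for each $i\in D$. In all three systems this leaves the survivors on the stack, without heads.

A good completion treats $b_1,\dots,b_k$ in turn. It first makes the previous stack top a left dependent of $b_i$. That word is $a_i$ if $i\notin D$, and $b_{i-1}$ otherwise. If $a_{i+1}$ exists and survived, it then attaches $b_i$ to $a_{i+1}$ and removes $b_i$. Otherwise $b_i$ stays on the stack. Finally $b_k$ is attached to the root. Only $a_i$ and $b_{i-1}$ with $i\in D$ receive wrong heads, so $\alpha_D$ has at most $2m$ mistakes.

When the initial stack items are named by position, the arcs that a completion $\gamma$ creates depend only on $\gamma$. We define two sets:

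- $R_\gamma$ contains $(i,d)$ if $b_i$ becomes the head of position $d$.
- $R'_\gamma$ contains $(i+1,d)$ if $i<k$ and position $d$ becomes the head of $b_i$. It also contains $(1,1)$, which lies in every $G_D$ and accounts for $b_k$.

In $R_\gamma$ the second coordinates are distinct, and in $R'_\gamma$ the first are. So both are guesses, with at most $k$ points each. The fraction of correct heads is at most

$$\frac{|R_\gamma\cap G_D|+|R'_\gamma\cap G_D|}{2k}\le\max\{\mathrm{ag}(R_\gamma,D),\,\mathrm{ag}(R'_\gamma,D)\}.$$

The union bound now runs over $2M$ guesses.

(3) We use the self-matching property of random strings (Haeupler and Shahrasbi, 2017), and include its short proof. Let $\varepsilon=3/\sqrt\nu$ and $s=\lceil\varepsilon k\rceil$. Draw labels $X_1,\dots,X_k$ uniformly and independently.

Consider a strictly increasing map $f$ from an $s$-element subset of $[1,k]$ into $[1,k]$, without fixed points. It has no cycles, so the $s$ equations $X_i=X_{f(i)}$ all hold with probability $\nu^{-s}$. There are at most $\binom ks^2\le(e^2\nu/9)^s<\nu^s$ such maps. We can therefore fix labels for which no such map satisfies all of its equations.

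The sentence is $b_0b_1\cdots b_k$, and gold bracket $i$ runs from $b_0$ to $b_i$ with label $X_i$. The prefix $\alpha_D$ opens the brackets outside $D$ and reads $b_0$. It has at most $|D|$ mistakes. Define $R_\gamma$ as in Lemma 2.

Each recovered gold bracket $i$ is realized by the opening bracket of some survivor $f(i)$. The map $f$ is strictly increasing and satisfies $X_{f(i)}=X_i$. It has at most $|R_\gamma\cap G_D|$ fixed points, and by our choice of labels fewer than $\varepsilon k$ other points. Hence $F\le\mathrm{ag}(R_\gamma,D)+2\varepsilon$. □

## 4 A Matching Construction

We return to bracket sequences and show that Theorem 1 is close to optimal. The construction works for every gold tree and for all kinds of mistakes.

**Theorem 3.** *There is a constant $c$ such that the following holds for every gold tree with $n$ words and $k$ non-unary brackets, however ties are broken.*

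1. *If $3m/k\le\delta<1$, there is an $(m,\delta)$-robust automaton with at most $n^c(33/\delta)^m$ states.*
2. *If $k\ge6m$ and $0<\rho\le1/2$, there is an $(m,1-\rho)$-robust automaton with at most $n^c\,3^{48\rho m}$ states.*

The automaton will guess roughly where the mistakes sit on the stack. It cannot know at which point the oracle is called, so it guesses that point too. Its weights ensure that the chosen point is never too late.

For $p\in[0,n]$, we call a bracket $(X,i,j)$ *past* if $j<p$, *future* if $i>p$, and *active* otherwise. A sequence *copies the future of $p$* if each maximal future gold subtree is written out in it verbatim, at its own words. The root has depth 1.

**Definition 4 (Plan).** A *plan* consists of a position $p$ and a set $S$ of active gold brackets, each with a prescribed depth. An admissible sequence *obeys* the plan if it has at most $k+m$ brackets, copies the future of $p$, and contains every member of $S$ at its prescribed depth.

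The best completion of the first prefix in our example obeys the plan with $p=4$ that puts gold brackets 4, 3 and 1 at depths 1, 2 and 3.

**Lemma 5.** *For $m\le k$, the sequences obeying a given plan are recognized by a nondeterministic automaton with $n^{O(1)}$ states.*

*Proof.* The state records the number of words read, the number of brackets opened, the current depth, and the least depth since the last word. This suffices to check admissibility and the number of brackets. Verbatim copies are checked with one further pointer into the gold sequence.

Call the stretch between words $i$ and $i+1$ gap $i$, with gaps $0$ and $n$ at the two ends. Within a gap, closing brackets precede opening ones. So $(X,i,j)$ occurs at depth $d$ exactly when:

- an action $X($ raises the depth to $d$ in gap $i$;
- the depth stays at least $d$ in the gaps strictly between $i$ and $j$;
- the depth falls below $d$ in gap $j$.

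Each condition concerns single gaps and can be tested from the state and the next action. They can therefore be imposed for all of $S$ without further states. □

**Lemma 6.** *Let $m\le k$, and let $\alpha$ contain $p$ words and have at most $m$ mistakes. Then $\alpha$ extends to an admissible sequence that has $\mathrm{err}\le m$ and copies the future of $p$.*

*Proof.* Take any admissible extension with $\mathrm{err}\le m$ and delete all its future brackets. If a remaining closing bracket lies between two words of a maximal future gold subtree, move it to just after that subtree's last word. Then replace the words of each such subtree by its gold bracketing.

The result is well formed. All changes occur after word $p+1$, so it still extends $\alpha$. No correct bracket is moved, because gold brackets do not cross. All future gold brackets are now present, and the number of spurious brackets has not grown. Hence $\mathrm{err}\le m$. This implies at most $k+m\le2n$ brackets, so the depth limit is respected. □

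*Proof of Theorem 3.* Let $B=\lfloor\delta k/(2m)\rfloor$, so that $B\ge1$ and $B\ge\delta k/(4m)$.

*The plans.* For each $p$, list the active gold brackets in preorder as $C_p$. Cut this list into $r=\lceil|C_p|/B\rceil$ blocks of at most $B$ brackets.

A *sketch* writes, for each block in turn, some signs $+$ or $-$ followed by a bar. It uses at most $m$ signs in total. A block without signs is *clean*. Since $r+m\le6m/\delta$, the number of sketches is at most

$$2^m\binom{r+m}{m}\le(12e/\delta)^m\le(33/\delta)^m.$$

For each $p$, each sketch and each $z\in[0,2n]$ we form a plan. Its set $S$ consists of the brackets in clean blocks, so $|S|\ge|C_p|-mB$. The *rank* of such a bracket is its index in $C_p$ plus the sum of the signs in earlier blocks. Its prescribed depth is its rank minus $z$ if its left end is $p$, and its rank otherwise.

The automaton is the union of the recognizers of these plans, with final weight $p$ for a plan at position $p$. We add a recognizer of $\tau$ with final weight $n+1$, so that the oracle is defined everywhere. Lemma 5 gives the size bound.

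*Some plan fits.* Let $\alpha$ contain $p$ words and have at most $m$ mistakes. Let $y$ be the tree given by Lemma 6, and let $C'$ list its active brackets in preorder.

The list $C'$ has three consecutive parts: the brackets with $i<p<j$, those with $j=p$, and those with $i=p$. Each part is a chain of nested brackets, and the last two both hang directly below the first. Let $z$ be the size of the second part. The depth of a bracket is then its index in $C'$, less $z$ in the third part.

Choose one occurrence in $y$ of each gold bracket that $y$ contains. Preorder on distinct spans is determined by the spans, so the chosen brackets have the same order in both trees. Hence $C'$ arises from $C_p$ by at most $m$ insertions and deletions.

For each deletion, write $-$ in its block. For each insertion, write $+$ in the block of the next element of $C_p$, if there is one. Under this sketch, the rank of every bracket in a clean block equals its index in $C'$. Thus $y$ obeys one of our plans at position $p$.

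*Every winning plan is good.* Since $y$ has weight at most $p$, any minimum weight extension $y^*$ of $\alpha$ obeys a plan at some position $p'\le p$. We classify the gold brackets with respect to $p'$.

- Past brackets are closed within $\alpha$. So $y^*$ and $y$ have the same ones, and at most $m$ past gold brackets are missing.
- At most $mB$ active gold brackets are missing.
- No future gold bracket is missing.

As $|y^*|\le k+m$, we obtain

$$F(y^*)\ge\frac{2(k-m-mB)}{2k+m}=1-\frac{3m+2mB}{2k+m}\ge1-\delta. \tag{4}$$

This proves part 1.

*Part 2.* Start from the plans for $\delta=1/2$, whose sketches have length at most $12m$. Let $h=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. Cut each sketch into at most $h$ pieces of length at most $\lceil12m/h\rceil\le48\rho m+1$. Assign each clean block to the piece containing its bar. In each plan, keep only the brackets of the piece that receives the most, so that $|S|\ge(|C_p|-mB)/h$.

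A reduced plan is determined by $p$, $z$, the piece, the symbol just before it, and the number of bars and sum of signs before it. So only $n^{O(1)}3^{48\rho m}$ distinct plans remain.

The plans have become weaker, so one of them still fits. The number of gold brackets in $y^*$ is now at least

$$\max\{0,\,k-|C_{p'}|-m\}+\frac{|C_{p'}|-mB}{h}\ \ge\ \frac{k-m-mB}{h}.$$

The calculation in (4) gives $F(y^*)\ge1/(2h)\ge\rho$. □

Together, the two directions describe what a given budget of states can achieve.

**Corollary 1.** *Consider bracket parsing of $g_k$, with $n=2k$.*

1. *Let $\log n\le m\le k/4$, and let $M$ exceed a sufficiently large fixed power of $n$. The least $\delta$ for which some automaton with at most $M$ states is $(m,\delta)$-robust is $\Theta(\max\{m/k,\,M^{-1/m}\})$.*
2. *Fix $0<\delta<1$ and let $m\le\delta k/4$. There are $(m,\delta)$-robust automata of polynomial size if and only if $m=O(\log n)$.*
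3. *Fix $\varepsilon>0$. For every family of automata of polynomial size, there are prefixes from which F-score $1-\varepsilon$ is attainable but the roll-out is undefined or has F-score $O(\log^3n/n)$.*

*Proof.* (1) Theorem 1 gives $\delta\ge M^{-1/m}/44$, and any $\alpha_D$ with $|D|=m$ forces $\delta\ge m/(2k)$. Conversely, $n^c\le2^{cm}$, so Theorem 3 achieves $\delta=\max\{3m/k,\ 33\cdot2^cM^{-1/m}\}$ whenever this is below 1. Otherwise a recognizer of $\tau$ suffices.

(2) For fixed $\delta$, the second term of $\eta$ decreases exponentially in $m$. Combine Theorems 1 and 3.

(3) We may assume $\varepsilon\le1/4$. Take $m=\lfloor\varepsilon k\rfloor$ and $\rho=C\log^3n/n$. For a large enough constant $C$ and all large $n$, we have $M\eta(m,1-\rho)<1$. By Theorem 1, some prefix with at most $m$ mistakes has no roll-out of F-score at least $\rho$. Its best completion has loss at most $m/k\le\varepsilon$. □

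## 5 Related Work

The closest work is that of TV, who introduce the class of oracles studied here and bound their running time in terms of the number of states. We know of no earlier published lower bound on that number for parsing oracles. The blow-up they mention for determinization is a separate matter, since our bounds apply before any determinization.

Lemma 1 is a weighted relative of the cut-and-paste arguments behind fooling sets for nondeterministic automata (Birget, 1992; Glaister and Shallit, 1996). That unbounded center embedding defeats finite automata is classical (Chomsky, 1959). That observation does not apply directly here, because the automaton is built for one sentence and needs only linearly many states to produce its gold tree. The cost comes from recovering after mistakes.

Benjamini et al. (1998) introduced unpredictable paths to study percolation. Häggström and Mossel (1998) improved their construction, and Hoffman (1998) showed that the resulting decay of predictability is optimal. Lemma 4 uses these ideas for sparse sets of points, with a budget on the total number of mistakes. Haeupler and Shahrasbi (2017) use self-matching strings to restore synchronization, whereas we use them to penalize a completion that has lost it.

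**Related Dynamic Oracles** Efficient hand-made oracles exist for all the systems we consider. Fernández-González and Gómez-Rodríguez (2018) give an exact polynomial time oracle for top-down parsing under the Hamming loss on brackets. Cross and Huang (2016) give one for F-score in their span-based system. Goldberg and Nivre (2012, 2013) and Goldberg et al. (2014) cover the three dependency systems. Our bounds are therefore limits of the finite state method, and do not make these oracle problems hard.

Hormann and Sokolov (2021) tried shortest path oracles over translation lattices and found the lattices too heavily pruned to correct a neural model's prefixes. Their finding is empirical and involves prefixes missing from the lattice. Our bounds hold even when the automaton accepts every admissible sequence.

## 6 Conclusion

A generic oracle has at most one completion per state. For bracket parsing in the range of Corollary 1, this fixes the worst-case loss of $M$ states after $m$ mistakes at $\Theta(\max\{m/k,M^{-1/m}\})$. At any fixed accuracy, polynomial size thus pays for logarithmically many mistakes in the worst case.

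The hard trees are deep and the constants in Lemma 4 are large, so the results do not predict performance on treebanks. They bound states rather than time, and leave room for the lazy exploration of large automata that TV suggest. They also concern the stated action sets, not every encoding of trees.

One quantitative gap remains. For a small target F-score $\rho$, the logarithm of the number of states lies between $\Omega(\rho m/\log^2(1/\rho))-O(1)$ and $O(\rho m+\log n)$. We do not know the exact order.
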